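# Pruning and Clustering in Place of Search: The Complexity of Do-Calculus in Causal Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

When data sources measure, condition on and intervene on different variables, the general method for identifying a causal effect is a search over the rules of do-calculus. The search scales poorly, and pruning and clustering have been proposed for shrinking its input. We determine what such reductions can achieve. First, the problem that the search solves is EXPTIME-complete, and its shortest derivations can have length $2^{\Omega(\sqrt n)}$ in graphs with $n$ vertices. Hence no efficient preprocessing that preserves its answers can make it efficient. Second, pruning and clustering can replace the search if they are applied to each data source separately. They realize a sound calculus with a single rule that identifies every effect the search identifies, and that needs only $O(mn^4)$ steps for $m$ arbitrary input distributions. Every such effect therefore has an identifying functional of polynomial size. Derivability in the new calculus is in NP, and it is decidable in polynomial time on graphs of bounded treewidth and degree. Finally, every sound criterion that is at least as strong as the search is NP-hard.

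## 1 Introduction

In causal data fusion, the available information is a causal graph and a list of distributions $p(A_i \mid \mathrm{do}(B_i), C_i)$. Polynomial-time identification algorithms are known for one observational distribution (Shpitser and Pearl, 2006; Huang and Valtorta, 2006) and for experiments that record every variable (Lee et al., 2019; Kivva et al., 2022). For partially overlapping inputs without conditioning, Lee and Bareinboim (2020) give a sound algorithm that assembles the query from factors by solving an exact cover problem.

For unrestricted inputs, the standard tool is Do-search (Tikka et al., 2021). It derives new distributions by do-calculus, marginalization, conditioning and multiplication until it reaches the query or can derive nothing more. Some identifiable effects escape these rules (Kivva et al., 2026), but the immediate obstacle is running time. In the simulations of Tabell et al. (2026a), graphs with twelve vertices often required several minutes.

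Tabell et al. (2026a) therefore proposed pruning irrelevant variables and clustering related ones before the search, and obtained large savings. Further clustering operations have since been developed (Nykänen et al., 2026; Tabell et al., 2026b). This raises the question of whether a sufficiently good collection of reductions could make general data fusion tractable.

To our knowledge, the complexity of the problem solved by Do-search has remained undetermined. The NP-hardness result of Tikka et al. (2019) relies on context-specific independence. A given derivation can be checked efficiently (Tikka, 2026), but no polynomial bound has been available for the length of a derivation or the size of an identifying functional.

In this paper, we show that the answer depends on how the reductions are used.

1. As preprocessing that preserves the answer of the search, they cannot suffice. The search problem is EXPTIME-complete, and derivations may have to be exponentially long (Theorem 5). No complexity assumption is needed.
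2. Applied to each source separately, they make the search unnecessary. A sequence of at most $4mn$ pruning and clustering operations identifies everything that the search identifies (Theorems 8 and 11). It yields a certificate and an identifying functional of polynomial size (Theorem 12).
3. The remaining difficulty lies in finding the clusters. This takes polynomial time on graphs of bounded width (Theorem 14). On general graphs, every sound replacement for the search is NP-hard (Theorem 13).

Several ingredients come from earlier work. Our factors are the c-factors of Tian and Pearl (2002), taken in all margins at once, much as in Lee and Bareinboim (2020). Removing a childless vertex from a factor is the basic step of their algorithms and a case of fixing (Richardson et al., 2023). Recovering a distribution from its unnormalized form is classical (Besag, 1974). Our use of single-variable statements and formal vectors parallels the treatment of conditional independence by Matúš (1992) and Studený (2005).

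Section 2 fixes the notation, and Section 3 gives the lower bounds for the search. Section 4 presents the new calculus and its realization by pruning and clustering. Section 5 derives the computational consequences, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Notations and Definitions

Capital letters denote sets and lower case letters denote vertices. Braces around singletons are often omitted. The causal graph $\mathcal G$ is a DAG on $V\cup U$ with $n$ vertices. The members of $U$ are mutually independent latent variables without parents, and error terms with a single child are left implicit. The members of $V$ have finite domains and a strictly positive joint distribution. Interventional distributions are then positive too, since $p(S\mid \mathrm{do}(B))\ge p(S,B)$.

A *term* is a symbol $p(A\mid \mathrm{do}(B),C)$, where $A,B,C\subseteq V$ are disjoint and $A\neq\emptyset$. It stands for the whole conditional probability table. An *instance* consists of $\mathcal G$, $m\geq1$ input terms and a query term. The query is *identifiable* if any two positive models for $\mathcal G$ that agree on the inputs agree on the query.

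Let $\mathcal G[\overline B,\underline Z]$ be $\mathcal G$ without the edges into $B$ and out of $Z$. The rules of do-calculus (Pearl, 1995) are:

1. $p(A\mid \mathrm{do}(B),W,Z)=p(A\mid \mathrm{do}(B),W)$,
2. $p(A\mid \mathrm{do}(B),W,Z)=p(A\mid \mathrm{do}(B,Z),W)$,
3. $p(A\mid \mathrm{do}(B),W)=p(A\mid \mathrm{do}(B,Z),W)$.

They apply when $B\cup W$ d-separates $A$ from $Z$ in $\mathcal G[\overline B]$, $\mathcal G[\overline B,\underline Z]$ and $\mathcal G[\overline{B\cup Z(W)}]$, respectively. Here $Z(W)$ consists of the members of $Z$ that are not ancestors of $W$ in $\mathcal G[\overline B]$.

**Definition 1 (Do-derivation).** A *do-derivation* is a sequence of terms, each obtained from inputs or earlier terms by one of the following steps:

- a rule of do-calculus, in either direction;
- passing from $p(A,A'\mid \mathrm{do}(B),C)$ to $p(A\mid \mathrm{do}(B),C)$ or to $p(A'\mid \mathrm{do}(B),C,A)$;
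- multiplying the latter two terms to obtain the former.

A term is *do-derivable* if it is an input or occurs in a do-derivation.

These are the rules searched by Do-search (Tikka et al., 2021; see also Tikka, 2026, Table 1). We analyze them by splitting distributions into factors that record which variables have been summed out.

**Definition 2 (Frame and factor).** A *frame* is a pair $\alpha=(T,S)$ with $T\subseteq V\cup U$ and $S\subseteq T\cap V$, such that $T$ contains all latent parents of its members and every vertex of $T\setminus S$ has a child in $T$.

The set $S$ is the *head*, the vertices of $T\setminus S$ are *hidden*, and the *scope* is $S\cup(\mathrm{pa}(T)\setminus T)$. A *link* is an edge within $T$ that starts at a hidden vertex. The connected components formed by the links are again frames, called the *factors* of $\alpha$.

The value of a frame is
$$
f_\alpha=p(S\mid \mathrm{do}(V\setminus T))=\sum_{T\setminus S}\ \prod_{v\in T}p(v\mid \mathrm{pa}(v)),
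$$
with integrals for continuous latent variables. It depends only on the scope. It equals the product of the values of the factors, because each summation variable occurs in just one factor.

Let $[\alpha]$ be the formal sum of the factors of $\alpha$, in the rational vector space with one basis vector for each possible factor. Let $N_v$ be the span of the factors that do not have $v$ in their scope.

The frame of $p(S\mid \mathrm{do}(B))$ has head $S$ and contains the vertices with a directed path to $S$ that avoids $B$. Paths of length zero are allowed. The scopes of its factors lie in $S\cup B$. A term $t=p(A\mid \mathrm{do}(B),C)$ has a *numerator frame* $\alpha$, that of $p(A,C\mid \mathrm{do}(B))$, and a possibly empty *denominator frame* $\alpha'$, that of $p(C\mid \mathrm{do}(B))$. We put $[t]=[\alpha]-[\alpha']$. The linear map that sends each factor $\beta$ to $\log f_\beta$ sends $[t]$ to $\log t$.

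For $\alpha=(T,S)$ and $v\in S$, let $\alpha-v$ be the frame with head $S\setminus v$ on the vertices that have a directed path within $T$ to $S\setminus v$. Then $f_{\alpha-v}=\sum_v f_\alpha$ and $[\alpha-v]\in N_v$.

**Lemma 3 (Locality).** Let $\sigma$ be the union of the factors of $\alpha$ that have the head vertex $v$ in their scope. The factors of $\alpha-v$ are those of $\sigma-v$ together with the remaining factors of $\alpha$. In particular, $[\alpha]-[\alpha-v]=[\sigma]-[\sigma-v]$.

A term $p(v\mid \mathrm{do}(B),C)$ with a single response variable is *elementary*. Its *signature* is $(v,\sigma)$, where $\sigma$ is obtained from its numerator frame as in Lemma 3. An ordering $a_1,a_2,\dots$ of $A$ splits $p(A\mid \mathrm{do}(B),C)$ into a *chain* of elementary terms $p(a_j\mid \mathrm{do}(B),C,a_1,\dots,a_{j-1})$. A *swap* replaces
$$
t_1=p(u\mid \mathrm{do}(B),C),\qquad t_2=p(v\mid \mathrm{do}(B),C,u) \tag{1}
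$$
by
$$
t_3=p(v\mid \mathrm{do}(B),C),\qquad t_4=p(u\mid \mathrm{do}(B),C,v). \tag{2}
$$
The rules of do-calculus preserve signatures, so only swaps can produce new information. The next lemma makes this precise.

**Lemma 4 (Derivations as swaps).** Let $\mathcal E_0\subseteq\mathcal E_1\subseteq\cdots$ be classes of elementary terms in which membership depends only on the signature, and let $h_*\le\infty$. Suppose that every input has a chain in $\mathcal E_0$. Suppose also that, for $h<h_*$, a swap of two members of $\mathcal E_h$ gives two members of $\mathcal E_{h+1}$. Then every term with a do-derivation of length $\ell\le h_*/n^2$ has a chain in $\mathcal E_{\ell n^2}$.

Both lemmas are proved in Appendix A.

## 3 Limits of Preprocessing

There are at most $4^n$ terms, so exhaustive search decides do-derivability in time $2^{O(n)}$. Our first result shows that exponential behavior is unavoidable. Its proof is in Appendix B.

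**Theorem 5 (Complexity of the search).** There is a constant $c>0$ such that the following hold.

(a) Deciding do-derivability is EXPTIME-complete.

(b) No algorithm decides do-derivability in time $2^{c\sqrt n}\,\mathrm{poly}(m)$.

(c) There are do-derivable instances with arbitrarily large $n$ and $m=O(n^{3/2})$ in which every do-derivation of the query has length at least $2^{c\sqrt n}$.

All three statements hold even if $U=\emptyset$, no input contains an intervention, and the query is $p(y\mid \mathrm{do}(x))$ for single variables $x$ and $y$.

The proof stores the memory of a machine in the set of variables that are missing from a known distribution. A conditional input can restore one missing variable once another has been summed out, which simulates a step of the machine. Multiplying parts of two derived distributions simulates a conjunction.

**Corollary 6 (Irreducible instances).** There is a constant $c'>0$ with the following property. For every polynomial-time operation that preserves both do-derivability and its failure, there are instances with arbitrarily large $n$ that retain more than $c'\sqrt n$ vertices after the operation.

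Indeed, otherwise the operation followed by exhaustive search would contradict Theorem 5(b).

## 4 Identification by Pruning and Clustering

In a do-derivation, every intermediate expression must itself be a term. We now allow arbitrary products and quotients of known terms. The results of this section are proved in Appendix C.

### 4.1 The Normalization Rule

**Definition 7 (Derivation by normalization).** Let $K$ initially be the span of the vectors of the inputs. A *normalization step* selects a frame $\alpha$ and a head vertex $v$ such that
$$
[\alpha]\in K+N_v,
$$
and adjoins $[\alpha]-[\alpha-v]$ to the subspace $K$. A term $q$ is *derivable by normalization* if $[q]\in K$ after finitely many steps.

For $\alpha=(T,S)$, the adjoined vector is that of $t=p(v\mid \mathrm{do}(V\setminus T),S\setminus v)$. The rule says that a distribution of $v$ is known once it is known up to a multiplier that does not involve $v$. Explicitly, if $[t]-\sum_j\lambda_j[t_j]\in N_v$ for known terms $t_j$, then
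$$
t=\frac{\prod_j t_j^{\lambda_j}}{\sum_v\prod_j t_j^{\lambda_j}}. \tag{3}
$$
Variables that occur only on the right may be fixed at arbitrary values.

**Theorem 8 (Soundness and strength).** Every do-derivable term is derivable by normalization, and every term derivable by normalization is identifiable.

### 4.2 Reducing Each Source Separately

There are exponentially many factors, so it is not evident that derivations by normalization can be kept short. We show that it suffices to maintain linear relations among $2mn$ factors.

Call the numerator and denominator frames of the inputs the *sources*, and denote them by $\alpha_i=(T_i,O_i)$ for $i=1,\dots,2m$. For $S\subseteq O_i$, let $\alpha_i[S]$ be the frame with head $S$ whose hidden vertices are those that reach $S$ by a directed path of links of $\alpha_i$. Write $\langle S\rangle_i$ for its vector.

The factors of $\alpha_i[S]$ have the form $\alpha_i[E]$, where the sets $E$ partition $S$. We call these sets the *classes* of $S$. A vertex of $S$ is a *leaf* of $S$ if it has no child in its own factor.

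The algorithm maintains a set $R_i\subseteq O_i$ for each source and a subspace $L$ of known vectors. The factors of the frames $\alpha_i[R_i]$ are the *core factors*.

**Definition 9 (Tile).** A *tile* of source $i$ is a factor $\alpha_i[E]$ of $\alpha_i[S]$, where $S$ is obtained from $O_i$ by successively deleting leaves that do not belong to $R_i$. Its *weight* is $\langle E\cap R_i\rangle_i$, the sum of the core factors of source $i$ that it contains.

**Definition 10 (Tiling).** A *tiling* of a frame $(T,S)$ consists of a set $S'$ with $S\subseteq S'\subseteq T\cap V$ and, for each factor of $(T,S')$, a source of which that factor is a tile. The sum $\omega$ of the weights of these tiles is required to satisfy
$$
\omega\in L+N_v\qquad\text{for all }v\in S'\setminus S. \tag{4}
$$
We call $\omega$ the weight of the tiling.

Thus a tile is a piece of one source that remains after pruning. A tiling clusters pieces of several sources by summing out the variables that join them. In both cases, the weight represents the part that may still be unknown.

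> **Algorithm 1.** Identification of a query $q$ by pruning and clustering.
>
> 1. Set $R_i=O_i$ for all $i$, and let $L$ be the span of the vectors of the inputs.
> 2. Apply the following operations in any order until neither applies.
>    - **Prune.** If $v$ is a leaf of $R_i$ and the core factor containing it lies in $L+N_v$, adjoin $\langle R_i\rangle_i-\langle R_i\setminus v\rangle_i$ to $L$ and delete $v$ from $R_i$.
>    - **Cluster.** If a frame has two tilings whose weights satisfy $\omega-\omega'\notin L$, adjoin $\omega-\omega'$ to $L$.
> 3. Write $[q]=\sum_\beta c_\beta\beta$ with distinct factors $\beta$ and $c_\beta\ne0$. Return TRUE if every $\beta$ has a tiling, say of weight $\omega_\beta$, and $\sum_\beta c_\beta\omega_\beta\in L$. Otherwise return FALSE.

The choice of tilings in step 3 is immaterial, because Cluster no longer applies.

**Theorem 11 (Pruning and clustering suffice).** Algorithm 1 stops after at most $4mn$ operations. It returns TRUE if and only if the query is derivable by normalization. In particular, it returns TRUE for every do-derivable query.

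As an illustration, take the graph $w\to x\to z_1\to z_2\to y\leftarrow w$ with inputs $p(x,z_1,z_2)$ and $p(y,z_1,z_2)$. Tabell et al. (2026a) use it to show that clustering $\{z_1,z_2\}$ in the common graph can destroy identifiability.

Since the inputs are unconditional, Prune empties every $R_i$, and all weights are zero. The first input supplies the tiles $p(z_1\mid \mathrm{do}(x))$ and $p(z_2\mid \mathrm{do}(z_1))$. The second has a factor on $\{w,x,z_1,y\}$ in which $z_1$ is a leaf. Deleting it gives the tile on $\{w,y\}$, whose value is $\sum_{z_1}p(z_1)p(y\mid z_1,z_2)$. These three tiles form a tiling of the frame of $p(y\mid \mathrm{do}(x))$, so the effect is identified. The tiling takes $z_1$ from one source and removes it from the other.

## 5 Size of Functionals and Running Time

The results of this section are proved in Appendix D. The first should be compared with Theorem 5(c).

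**Theorem 12 (Short derivations).** A query that is derivable by normalization has such a derivation with $O(mn^4)$ steps. It has an identifying functional of size polynomial in $n$ and $m$, given by $O(mn^4)$ successive equations of the form (3) and a final product of rational powers. Derivability by normalization is in NP.

Here size is symbolic: a sum over a variable is one operation, and intermediate results may be reused. The upper bound NP cannot be improved by choosing another calculus.

**Theorem 13 (Hardness of every replacement).** Every set of instances that contains all do-derivable instances and only identifiable ones is NP-hard. This holds even if $U=\emptyset$ and all inputs are observational marginals. In particular, derivability by normalization is NP-complete.

Define the *width* of $\mathcal G$ as the treewidth of the undirected graph obtained by making each set $v\cup\mathrm{ch}(v)$ a clique. Graphs of bounded treewidth and bounded degree have bounded width.

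**Theorem 14 (Graphs of bounded width).** On graphs of width $k$, Algorithm 1 can be run in time $g(k)\,m^{O(k+1)}n^{O(1)}$ for a computable function $g$. When it returns TRUE, an identifying functional can be produced within the same bound.

For fixed width, this is a sound polynomial-time algorithm that accepts any number of arbitrary inputs and finds every effect that Do-search can find.

## 6 Conclusion

We have shown that the exponential cost of searching do-derivations belongs to the rules themselves, and that efficient preprocessing which preserves their conclusions cannot remove it. Pruning and clustering each source, while recording linear relations among the remaining factors, recovers all of those conclusions with short certificates. The resulting problem is NP-complete, and no sound method of at least the same strength avoids NP-hardness.

The results have three limitations. Theorem 5 concerns the rules of Definition 1 and need not hold for more liberal notions of derivation, as Theorem 12 illustrates. The answer FALSE from Algorithm 1 excludes a do-derivation but does not prove non-identifiability (cf. Kivva et al., 2026). Finally, the function $g$ in Theorem 14 comes from a general theorem of logic, and we make no claim about practical running times. Finding two tilings with different weights is the central task for an implementation, and it appears well suited to constraint solvers.

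## Appendix A. Proofs for Section 2

**Proof of Lemma 3.** Let $\alpha=(T,S)$. A factor has $v$ in its scope exactly when it contains $v$ or a child of $v$. Every vertex reaches $S$ by a directed path inside its own factor, so the factors outside $\sigma$ remain intact in $\alpha-v$.

Take a directed path within $T$ from a vertex of $\sigma$ to $S\setminus v$, stopped at its first vertex in $S\setminus v$. Each of its edges starts at a hidden vertex or at $v$, so it stays in $\sigma$. Hence the vertices of $\sigma$ that remain in $\alpha-v$ are those of $\sigma-v$. The only new links start at $v$, and they lie within $\sigma$. ∎

**Proof of Lemma 4.** We first show that the rules of do-calculus preserve the signatures in a chain. Fix an ordering of $A$. Let $t=p(v\mid \mathrm{do}(B),C)$ belong to the chain of the left side of a rule, and let $t'$ be the corresponding term for the right side. Let $\mathcal G^*$ be the graph in the condition of the rule. By decomposition and weak union,
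$$
B\cup(C\setminus Z)\ \text{ d-separates } v \text{ from } Z \text{ in } \mathcal G^*. \tag{5}
$$
Let $T$ be the vertex set of the numerator frame of $t$, and let $D$ be that of its signature. Then $D$ is the component of $v$ formed by the edges within $T$ that start outside $C$.

All these edges are present in $\mathcal G^*$. This is clear for rules 1 and 2. For rule 3, it suffices to show that $T\cap Z(W)=\emptyset$. A vertex in this intersection would have a directed path to $A$ avoiding $B\cup W$. The part of that path starting at its last vertex in $Z$ would be open in $\mathcal G^*$, contrary to the condition of the rule.

It follows that every vertex of $T$ belongs to $C\cup v$ or is an ancestor of this set in $\mathcal G^*$. Recall that d-separation is equivalent to separation in the moral graph of the three sets involved and their ancestors (Lauritzen et al., 1990). On a path within $D$ made of the edges above, each inner vertex in $C$ is a collider whose two neighbors are outside $C$. It can therefore be bypassed by a moral edge. Thus $v$ is joined to every vertex of $D$ by a moral path with no inner vertex in $B\cup C$, and (5) gives $Z\cap D=\emptyset$.

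For rule 1, we also have $Z\cap\mathrm{pa}(D)=\emptyset$. Indeed, a moral path to $d\in D$ extends to any parent of $d$, directly if $d\notin C$ and by bypassing $d$ if $d\in C$.

Now pass from $t$ to $t'$. The numerator frame gains no vertices. No vertex of $D$ changes its role, and every vertex of $\mathrm{pa}(D)\setminus D$ remains conditioned on or intervened on. Every vertex of $D$ still reaches the head within $D$. Hence the signature is unchanged.

The lemma follows by induction along the derivation. A rule of do-calculus preserves the classes of the terms in a chain, and multiplication concatenates two chains. For marginalization or conditioning, reorder the chain by at most $n^2$ swaps and take an initial or a final segment. ∎

## Appendix B. Proof of Theorem 5

Membership in EXPTIME was noted in Section 3. The reduction moves tokens between independent sets, as in Hearn and Demaine (2005). Its two-letter labels are a device familiar from reconfiguration problems (e.g., Ohsaka, 2023).

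### B.1 Word Systems

A *word system* has an axiom $w_0$ and a goal $w_*$, both words of length $s$ over a fixed alphabet, and $O(s)$ rules. A rule $\rho$ specifies a window of at most three positions and three patterns $\pi_1,\pi_2,\pi_3$ for it. Two words that agree outside the window and show $\pi_1$ and $\pi_2$ generate the word that agrees with them outside the window and shows $\pi_3$.

The *height* of a word is the least depth of a tree generating it from $w_0$, and it is infinite if there is no such tree. Let $h_*$ be the height of $w_*$.

Every language decidable in time $2^{O(r)}$ on inputs of length $r$ is accepted by an alternating Turing machine in space $O(r)$ (Chandra et al., 1981). We may assume one tape, binary branching and a unique accepting configuration. Encode configurations as words, with the accepting configuration as axiom and the initial configuration as goal. A universal configuration is generated from its two successors. An existential one is generated from either successor, with $\pi_1=\pi_2$. Thus every such language reduces in polynomial time to deciding whether $h_*<\infty$, with $s=O(r)$. A machine that runs a binary counter gives systems with $2^{\Omega(s)}\le h_*<\infty$.

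### B.2 Switches and Exchanges

A *state* is a tuple $(e,w,f,g)$ consisting of a control letter, a word and two binary flags, so it has $s+3$ coordinates. We use two operations on states.

- A *switch* changes one specified coordinate between two specified letters, in either direction, provided that certain other coordinates hold specified letters.
- An *exchange* produces $(e,w,f,g')$ from $(e,w,f,g)$ and $(e,w,f',g')$.

For each rule $\rho$, each $j\in\{1,2,3\}$ and each word $w$ showing $\pi_j$, define a path of states, called an *arm*. It starts at $(0,w,0,0)$ and proceeds as follows:

1. Change the control to $(\rho,j)$.
2. Change the window to $\pi_3$, one position at a time from left to right.
3. Raise the first flag if $j=1$, and the second if $j=2$.
4. Change the control to $\rho$.

Each step is a switch that tests the other coordinates among the control, the window and the flags. We allow exactly these $O(s)$ switches. Distinct arms can share only their starting state.

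Let $W_h$ contain the states $(0,w,0,0)$ with $w$ of height at most $h$, and all arms starting at them. Add $(\rho,w,1,1)$ whenever both $(\rho,w,1,0)$ and $(\rho,w,0,1)$ are present. Then
$$
W_h\text{ is closed under switches, and an exchange of two of its states lies in }W_{h+1}. \tag{6}
$$
The first assertion is immediate. An exchange can give something new only if both flags differ, which requires a control letter $\rho$. If the flags are $(0,0)$ and $(1,1)$, both possible results are in $W_h$ by definition. If they are $(1,0)$ and $(0,1)$, both premises of $\rho$ have height at most $h$. Then $(\rho,w,1,1)\in W_h$, and $(\rho,w,0,0)$ is the end of an arm in $W_{h+1}$.

Conversely, if $w$ has finite height, switches and exchanges produce $(0,w,0,0)$ from $(0,w_0,0,0)$. Inductively, follow arms 1 and 2, exchange, and follow arm 3 backwards.

### B.3 The Instance

We construct an undirected *conflict graph* on a set $P$ of *places*. The places are divided into blocks.

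- Each coordinate has a *label block*. It contains a place for each singleton $\{a\}$ of its alphabet, and for each pair $\{a,b\}$ between which a switch changes that coordinate.
- Each pair of coordinates, **except the pair of flags**, has a *tie block*. It contains a place for each pair of letters for those coordinates.
- One *selector block* contains a place for each switch and four further places: $\mathrm{idle}$, $\mathrm{goal}$, $y$ and $y'$.

Two places in the same block conflict. A label conflicts with each tie that assigns to its coordinate a letter outside the label. A selector place conflicts with the labels that it does not permit, as follows.

- The place $\mathrm{idle}$ permits all singletons.
- The place $\mathrm{goal}$ permits only the singletons spelling $(0,w_*,0,0)$.
- A switch between $a$ and $b$ permits the nonempty subsets of $\{a,b\}$ at its own coordinate, the required singleton at each tested coordinate, and all singletons elsewhere.
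- The places $y$ and $y'$ permit everything.

For $R\subseteq P$, let $\partial R$ be the set of its neighbors outside $R$.

The causal graph has vertex set $V=P\cup Z\cup x$. It has the edge $x\to y$, and every other edge leads from $P$ to the set $Z$ of sinks. For each block, there is a sink whose parents are that block. For each label and each other block containing places that conflict with it, there is a sink whose parents are the label and those places. Two places then share a child exactly when they conflict. The sink $z_0$ of the selector block is the only child of $y$ and of $y'$. Put $R_*=\{y,y'\}$.

A *configuration* is a conflict-free set $I\subseteq P\setminus R_*$ with one place in each block. Its *box* is the Cartesian product of its labels. Because of the selector, the box consists of one state or of two states related by a switch. Each state has a *standard configuration*, which uses singleton labels and $\mathrm{idle}$. Let $I_0$ be that of $(0,w_0,0,0)$.

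A *slide* is a pair of places of $P\setminus R_*$ in the same block, or the pair $\{\mathrm{goal},y'\}$. Write $\kappa(I)=p(P\setminus I\mid x,Z)$. The inputs are
$$
\kappa(I_0),\qquad p(u\mid x,\partial R,Z)\ \text{ for each slide }R\text{ and }u\in R,\qquad p(z_0\mid x,\partial R_*). \tag{7}
$$
The query is $p(y\mid \mathrm{do}(x))$. The control has $O(s)$ letters and the other alphabets have bounded size, so $n=\Theta(s^2)$ and $m=O(s^3)$.

### B.4 Deriving the Query When $h_*<\infty$

For any $R\subseteq P$, the set $x\cup\partial R\cup Z$ d-separates $R$ from all remaining places. Suppose that $I$ and $I'$ agree outside $R$ and miss $\partial R$. Then $\kappa(I')$ can be derived from $\kappa(I)$ and
$$
p(R\setminus I'\mid x,\partial R,Z). \tag{8}
$$
To do so, marginalize $\kappa(I)$ to $P\setminus(I\cup R)$, insert the missing conditioning variables into (8) by rule 1, and multiply. The term (8) is available in two cases. It is an input when $R$ is a slide and $I'$ contains one of its places. It also follows, by marginalization and conditioning, from any $\kappa(J)$ such that $J$ misses $\partial R$ and agrees with $I'$ on $R$.

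The first case lets us change one place along a slide whenever the result is conflict-free. This simulates a switch between standard configurations. Move the selector to the switch, widen the label to $\{a,b\}$, update the ties one by one, narrow the label, and move the selector back.

The second case simulates an exchange between standard configurations $I$ and $J$. Let $R$ consist of their places in the blocks that involve the second flag. There is no tie between the flags, so both configurations miss $\partial R$.

We can therefore reach the standard configuration of $(0,w_*,0,0)$, and then move the selector to $\mathrm{goal}$ and on to $y'$. The resulting term gives $p(y\mid x,\partial R_*,Z)$, which equals $p(y\mid x,\partial R_*,z_0)$ by rule 1. Multiply by the last input in (7) and sum over $z_0$. Rule 1 then gives $p(y\mid x)$, and rule 2 gives the query.

### B.5 Every Derivation Has Length Greater Than $h_*/n^2$

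Call a configuration *$h$-good* if its box meets $W_h$. By (6), its box is then contained in $W_h$.

*Claim.* If $I$ and $J$ are $h$-good, then every configuration $I'\subseteq I\cup J$ is $(h+1)$-good.

Call a coordinate *distant* if its labels in $I$ and $J$ are disjoint. If two distant coordinates have a tie block, then $I'$ takes both of their labels from $I$ or both from $J$. Otherwise its tie, which comes from one of the two configurations, would conflict with the label from the other.

All pairs except the flags have tie blocks, so there are two possibilities. Either $I'$ takes all distant labels from one configuration, and its box meets the box of that configuration. Or the distant coordinates are exactly the two flags, and its box contains an exchange of states from the boxes of $I$ and $J$. The claim follows from (6).

Let $R\subseteq P$ be connected and let $u\in R$. We say that $p(u\mid \mathrm{do}(B),C)$ has *region* $R$ if

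- $R$ misses $B\cup C$,
- $\mathrm{ch}(R)\subseteq C$, and
- $\partial R\cup\mathrm{pa}(R)\subseteq B\cup C$.

Equivalently, its signature has vertex set $R\cup\mathrm{ch}(R)$ and head $u\cup\mathrm{ch}(R)$. Let $\mathcal E_h$ consist of the elementary terms of the following three kinds:

- **(i)** terms whose region is a slide;
- **(ii)** terms with response $u$ and region $R$ for which some $h$-good configuration, called a *witness*, misses $\partial R\cup u$;
- **(iii)** terms with the signature of the last input in (7), that is, $p(z_0\mid \mathrm{do}(B),C)$ where $B\cup C$ contains $x\cup\partial R_*$ and misses $R_*$.

Every input has a chain in $\mathcal E_0$. For the chain of $\kappa(I_0)$, the witness is $I_0$. The query belongs to no $\mathcal E_h$, since it does not condition on $z_0$.

We verify the swap condition of Lemma 4. Let $h<h_*$, so that no $h$-good configuration contains $\mathrm{goal}$. Let $t_1,t_2\in\mathcal E_h$ be as in (1).

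*Case 1: $u$ and $v$ are places.* Let $R$ and $R'$ be the regions of $t_1$ and $t_2$. If $v\notin R$, then $R$ and $R'$ are distinct components of the conflict graph with $B\cup C$ removed, and the swap preserves both signatures.

Suppose that $v\in R$. Then $R'$ is the component of $v$ in $R\setminus u$. The set $R$ is not a slide: otherwise $R'=\{v\}$, and a witness for $t_2$ would miss a whole block. Hence $t_1$ has a witness $I$. It misses $\partial R\cup u$, which contains $\partial R'$. We construct an $(h+1)$-good configuration $I'$ that agrees with $I$ outside $R'$ and misses $v$.

- Suppose that $t_2$ has a witness $J$. Put $I'=(I\setminus R')\cup(J\cap R')$. This set is conflict-free because $I$ and $J$ miss $\partial R'$. Any block meeting $R'$ lies in $R'\cup\partial R'$, so $I'$ has exactly one place in each block. The claim applies.
- Otherwise $R'$ is a slide. Then $I$ contains one of its places, so $R'\ne\{\mathrm{goal},y'\}$. If that place is $v$, replace it by the other. No conflict arises, since $I$ misses $\partial R'$. The old and new boxes meet, because an old and a new label both contain the letter assigned by an unchanged tie. The result is $h$-good.

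The region of $t_3$ is $R$. The region of $t_4$ is the component of $u$ in $R\setminus v$, whose boundary lies in $\partial R\cup v$. Since $I'$ misses $\partial R\cup\{u,v\}$, it is a witness for both terms.

*Case 2: $u=z_0$.* Here $t_1$ is of kind (iii). If $v\in R_*$, the region of $t_2$ is $R_*$. This is impossible, since $R_*$ is not a slide and every configuration meets $\partial R_*$. Thus $v\notin R_*$, and the region of $t_2$ misses the selector block. The swap preserves both signatures.

*Case 3: $v=z_0$.* Since $z_0\notin C$, the region of $t_1$ misses the selector block. Again the swap preserves both signatures.

By Lemma 4, the query has no do-derivation of length at most $h_*/n^2$. Together with Section B.4, this shows that the query is do-derivable exactly when $h_*<\infty$.

Part (a) follows because every language in EXPTIME reduces by padding to one decidable in time $2^{O(r)}$. By the time hierarchy theorem, some language is decidable in time $2^{O(r)}$ but not in time $O(2^r)$. Since $n=O(r^2)$, this gives (b). The binary counter gives (c). ∎

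## Appendix C. Proofs for Section 4

**Proof of Theorem 8.** The space $K$ is always spanned by vectors of terms $t_j$. In a normalization step, the new term $t$ satisfies $[t]-\sum_j\lambda_j[t_j]\in N_v$ for some rational $\lambda_j$, because $[\alpha-v]\in N_v$. Thus $t/\prod_jt_j^{\lambda_j}$ does not depend on $v$ in any positive model. Since $\sum_vt=1$, we obtain (3). By induction, all the $t_j$ are identifiable. A query with $[q]\in K$ is a product of their powers and is identifiable too.

For the first assertion, let $K^*$ be the space obtained by applying steps until none adds anything. Let $\mathcal E$ be the class of elementary terms whose vectors lie in $K^*$. By Lemma 3, membership depends only on the signature.

Suppose that $[t]\in K^*$, and take a chain of $t$ whose last response variable is $v$. The vectors of all earlier terms of the chain lie in $N_v$, as does the vector of the last denominator frame. A normalization step therefore puts the last term in $\mathcal E$. Subtracting its vector and repeating shows that the whole chain lies in $\mathcal E$.

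This applies to the inputs. It also shows that $\mathcal E$ is closed under swaps, since (1) and (2) are chains of the same term. Lemma 4 with $\mathcal E_h=\mathcal E$ completes the proof. ∎

We record two facts about a source. If $S'\subseteq S$, every vertex and link of $\alpha_i[S']$ belongs to $\alpha_i[S]$. Hence each factor of the former lies in a factor of the latter, and
$$
\langle S'\rangle_i=\sum_{E\text{ a class of }S}\langle S'\cap E\rangle_i. \tag{9}
$$
Moreover, a vertex without children cannot lie on a directed path to another vertex, so
$$
\alpha_i[S]-v=\alpha_i[S\setminus v]\quad\text{if }v\in S\text{ has no child in }\alpha_i[S]. \tag{10}
$$

**Lemma 15 (Cost of a tiling).** Consider any stage of Algorithm 1, and suppose that $L\subseteq K$. If a frame $\alpha$ has a tiling of weight $\omega$, then at most $n^3+n$ normalization steps put $[\alpha]-\omega$ in $K$.

**Proof.** Congruences are modulo the current $K$. First consider a single tile, and omit its source index. Let $O=R^0\supset R^1\supset\dots\supset R^k=R$ be the sets produced so far by Prune. The vectors $\langle R^a\rangle$ are all congruent. Let $u_1,\dots,u_l\notin R$ be the deletions that produce the tile, and put
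$$
S_{a,b}=R^a\setminus\{u_1,\dots,u_b\}.
$$
We show by induction on $b$ that $bn$ steps make the vectors $\langle S_{a,b}\rangle$, $0\le a\le k$, mutually congruent.

Assume this for $b$, and let $E$ be a class of $S_{0,b}$. The sets $S_{a,b}$ and $S_{a+1,b}$ differ in at most one vertex. By (9), the difference $\langle E\cap S_{a,b}\rangle-\langle E\cap S_{a+1,b}\rangle$ is either zero or equal to $\langle S_{a,b}\rangle-\langle S_{a+1,b}\rangle$. Consequently,
$$
\langle E\cap S_{a,b}\rangle\equiv\langle E\cap R\rangle\qquad\text{for all }a. \tag{11}
$$
Take $E$ to be the class of $u=u_{b+1}$. Since $u\notin R$ and $u$ has no child in its factor, we have $\langle E\cap R\rangle\in N_u$. For each of the at most $n$ indices $a$ with $u\in S_{a,b}$, equation (11) permits a normalization step at $u$ on the frame with head $E\cap S_{a,b}$. By (9) and (10), that step gives $\langle S_{a,b}\rangle\equiv\langle S_{a,b+1}\rangle$. For the other indices, the two sets are equal. This completes the induction.

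For $b=l$ and $a=0$, equation (11) says that the tile is congruent to its weight. A tiling of $\alpha=(T,S)$ has at most $n$ tiles, so $n^3$ steps give $[(T,S')]\equiv\omega$. By (4), we can now apply a step at each $v\in S'\setminus S$ in turn. Each step hides $v$, keeps $T$ and preserves the congruence with $\omega$. The last frame is $\alpha$. ∎

**Proof of Theorem 11.**

*Termination.* Prune is applied at most $2mn$ times. Each source has at most $n$ distinct core factors during the whole run. To see this, assign to a core factor the vertex at which it is pruned, or any of its head vertices if it survives. This assignment is injective. The space $L$ stays in the span of these at most $2mn$ factors, and Cluster increases its dimension. Thus Cluster is also applied at most $2mn$ times.

*TRUE implies derivability.* We maintain $L\subseteq K$. By (9) and (10), Prune is one normalization step on a core factor. Cluster is simulated by applying Lemma 15 to both tilings. At the end, Lemma 15 applied to the at most $2n$ factors in $[q]$ gives $[q]\in K$. The total number of steps is $O(mn^4)$.

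*Derivability implies TRUE.* Fix the final sets $R_i$ and the final space $L$. We need two observations.

(A) A tiling of a frame is the same as a choice of a tiling for each of its factors, and the weights add. Indeed, the factors of $(T,S')$ refine those of $(T,S)$. A vertex $v\in S'\setminus S$ is hidden in $(T,S)$, so it lies in one factor together with all its children in $T$. The weights from the other factors therefore lie in $N_v$ and do not affect (4).

(B) If a factor $(T,S)$ lies in $N_v$ and has a tiling of weight $\omega$, then $\omega\in L+N_v$. For $v\in S'\setminus S$, this is (4). Otherwise $v\notin S'\cup(\mathrm{pa}(T)\setminus T)$, so $v$ is in the scope of no tile. The scope of a core factor is contained in the scope of the tile containing it, because a parent outside the core factor is not hidden in their common source. Hence $\omega\in N_v$.

Call a factor *tiled* if it has a tiling. Since Cluster does not apply, its weight is unique modulo $L$. Extend the weight linearly to a map $\varphi$ from the span of the tiled factors to the quotient by $L$, and let $K^\circ$ be its kernel. The algorithm returns TRUE exactly when $[q]\in K^\circ$. It suffices to show that $K^\circ$ contains the input vectors and is closed under normalization steps.

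The factors of $\alpha_i$ are tiles of total weight $\langle R_i\rangle_i$, which is congruent to $[\alpha_i]$ modulo $L$. Since each input vector lies in $L$, it lies in $K^\circ$.

Now suppose that $[\alpha]\in K^\circ+N_v$. By Lemma 3, we may assume that every factor of $\alpha=(T,S)$ has $v$ in its scope. Write $[\alpha]=\xi+\nu$ with $\xi\in K^\circ$ and $\nu\in N_v$. Each factor of $\alpha$ has coefficient one in $\xi$ and is therefore tiled. Hence $\nu$ is a combination of tiled factors in $N_v$. By (A), the frame $\alpha$ has a tiling with some set $S'$ and weight $\omega$. By (B) and $\varphi(\xi)=0$, we have $\omega\in L+N_v$. Together with (4), this gives
$$
\omega\in L+N_u\qquad\text{for all }u\in S'\setminus(S\setminus v). \tag{12}
$$

We turn this tiling into a tiling of $\alpha-v$ with the same weight. If some vertex of $T$ has no directed path within $T$ to $S\setminus v$, let $u$ be a topologically last such vertex. It has no child in $T$, so it belongs to $S'\setminus(S\setminus v)$. Let $\alpha_i[E]$ be its tile.

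Suppose that $u\in R_i$. The core factor containing $u$ is then the only summand of $\omega$ with $u$ in its scope. By (12), this core factor lies in $L+N_u$. Since $u$ is a leaf of $R_i$, Prune would apply, which is a contradiction.

Thus $u\notin R_i$, and deleting $u$ is allowed by Definition 9. The factors of $\alpha_i[E\setminus u]$ are tiles, and by (9) their total weight is that of $\alpha_i[E]$. By Lemma 3 and (10), these tiles and the unchanged ones are the factors of $(T,S')-u$. Replace $(T,S')$ by this frame. The weight is unchanged, (12) still holds, and no vertex of $\alpha-v$ has been lost.

Repeating the argument leaves exactly the vertices of $\alpha-v$. By (12), we then have a tiling of $\alpha-v$ of weight $\omega$. By (A), $\varphi([\alpha])=\varphi([\alpha-v])$, so $[\alpha]-[\alpha-v]\in K^\circ$. ∎

## Appendix D. Proofs for Section 5

**Proof of Theorem 12.** If the query is derivable by normalization, Algorithm 1 returns TRUE. The preceding proof then gives a derivation with $O(mn^4)$ steps. List the frames and vertices used in these steps. Only polynomially many factors occur in this list, the inputs and the query, and all their vectors have entries in $\{0,\pm1\}$. Gaussian elimination verifies each step and the final condition $[q]\in K$ in polynomial time. It also supplies the rational exponents, with polynomial bit length. ∎

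**Proof of Theorem 13.** We map satisfiable 3-CNF formulas to do-derivable instances and unsatisfiable ones to non-identifiable instances. The two models below use parities, in the manner of Shpitser and Pearl (2006).

*The instance.* Add to the formula four variables that occur in no clause. Let $H$ contain a root $(E,\tau)$ for each set $E$ of four Boolean variables and each assignment $\tau$ on $E$ that satisfies the clauses contained in $E$.

Let $Y$ contain a sink for each tuple $(j,a,k,E_0,E_1,E_2)$. Here $j\ne k$ are Boolean variables, $a\in\{0,1\}$, and the four-element sets satisfy $j\in E_0$ and $j,k\in E_1\cap E_2$. The parents of this sink in $H$ are the roots

- $(E_0,\tau)$ with $\tau_j=a$,
- $(E_1,\tau)$ with $\tau_j\ne a$ and $\tau_k=0$, and
- $(E_2,\tau)$ with $\tau_j\ne a$ and $\tau_k=1$.

A further root $x$ is a parent of every sink. The inputs are $p(x,H)$ and $p(x,H\setminus h,\mathrm{ch}(h))$ for each $h\in H$. The query is $p(Y\mid \mathrm{do}(x))$. We say that $F\subseteq H$ *covers* a sink if it contains exactly one of its parents.

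*Satisfiable formulas.* The restrictions of a satisfying assignment form a set $F$ that covers every sink. The sets $\mathrm{ch}(h)$, $h\in F$, partition $Y$ and are mutually d-separated by $x\cup(H\setminus F)$. Each term $p(\mathrm{ch}(h)\mid x,H\setminus F)$ follows from an input. Rule 1 and multiplication give $p(Y\mid x,H\setminus F)$. Multiply by $p(H\setminus F\mid x)$, marginalize, and apply rule 2 to obtain the query.

*Unsatisfiable formulas.* We first show that
$$
\text{if }F\text{ covers all children of }h,\text{ then }h\in F. \tag{13}
$$
Suppose that $h=(E_0,\tau)\notin F$. A sink with $E_0=E_1=E_2$ has all roots on $E_0$ as parents, so $F$ contains exactly one root $(E_0,\tau')$. Choose $j$ with $\tau'_j\ne\tau_j$, and put $a=\tau_j$. All sinks $(j,a,k,E_0,E_1,E_2)$ are children of $h$.

Those with $E_1=E_2=E$ show that, for each $E\ni j$, the set $F$ contains exactly one root $(E,\tau^E)$ with $\tau^E_j\ne a$. The others show that the assignments $\tau^E$ agree on common variables. Every clause is contained in some $E\ni j$, so their union satisfies the formula. This contradiction proves (13).

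No set covers all sinks. By (13), it would contain every root, whereas the sixteen roots on the four added variables share a child.

Define two models, indexed by $e\in\{0,1\}$. The variable $x$ is a fair bit. Each $h\in H$ consists of a fair bit $b_h$ and an independent vector $(r_{h,y})_{y\in\mathrm{ch}(h)}$, uniform among the binary vectors of even weight. Let $g_{e,y}$ indicate that exactly $e$ parents $h\in H$ of $y$ have $b_h=1$. The sinks are binary, with
$$
p_e(y\mid \mathrm{pa}(y))=\tfrac12+\tfrac14(-1)^{y+\sum_h r_{h,y}}\,g_{e,y}.
$$
Both models are positive. Given all roots, the expectation of $\prod_{y\in J}(-1)^y$ for $J\subseteq Y$ is
$$
2^{-|J|}\prod_{y\in J}(-1)^{\sum_h r_{h,y}}g_{e,y}. \tag{14}
$$

Consider the input that omits $h$. Fix the other roots and average (14) over $h$, for $J\subseteq\mathrm{ch}(h)$. The average over the even-weight vector is zero unless $J=\emptyset$ or $J=\mathrm{ch}(h)$. In the latter case, the result is a common multiplier times $\sum_{b_h}\prod_{y\in J}g_{e,y}$.

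For $e=0$, this sum indicates that all other parents in $H$ of these sinks have bit zero. For $e=1$, the summand with $b_h=1$ is the same indicator, and the summand with $b_h=0$ vanishes by (13). All parity moments agree, so the two models agree on every input.

For $J=Y$, all signs in (14) cancel. Its expectation is positive for $e=0$. It is zero for $e=1$, because no set covers all sinks. Hence the query is not identifiable. ∎

**Proof of Theorem 14.** Prune requires only linear algebra. We must find applications of Cluster and tilings of given factors.

*Recognizing tiles.* Call a nonempty set $E\subseteq O_i$ connected if it has a single class. For connected $E$, the frame $\alpha_i[E]$ is a tile if and only if
$$
\text{every connected }E'\text{ with }E\subsetneq E'\subseteq O_i\text{ has a leaf outside }E\cup R_i. \tag{15}
$$
If it is a tile, the deletions that produce it must remove some vertex of $E'$, and the first such vertex is the required leaf. Conversely, (15) lets us delete leaves from the class containing $E$ until that class equals $E$.

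Reachability and connectivity are expressible in monadic second-order logic. Hence one fixed formula $\psi(P)$ of this logic states that $P$ is the vertex set of a tile of source $i$, in the graph labelled by $T_i$, $O_i$ and $R_i$.

We use two standard results. A rooted binary tree decomposition of width $k$ with $O(n)$ nodes can be found in linear time for fixed $k$ (Bodlaender, 1996). On such a decomposition, $\psi$ is evaluated by a deterministic bottom-up automaton whose size depends only on $k$ and $\psi$ (Courcelle, 1990). Its state at a node is computed from the states at the children, the labelled bag and the intersection of $P$ with the bag. Its state at the root decides $\psi(P)$. We apply these results to the graph defining the width, so each set $v\cup\mathrm{ch}(v)$ lies in a bag.

*The other conditions are local.* When looking for two tilings of one frame $(T,S)$, we may take $S$ to consist of all vertices that are in the head of a tile in both tilings. This only removes requirements from (4). We therefore seek two families of disjoint tiles such that:

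1. both families have the same union $T$;
2. a vertex that is hidden in its tile has all its children in $T$ in that tile;
3. a vertex that is in a head in one family and hidden in the other satisfies (4) for the former family.

Under these conditions, $(T,S)$ is a frame and both families are tilings of it.

Condition (4) at $v$ depends only on the summands of the weight that contain $v$ or a child of $v$. A core factor of source $i$ is a summand exactly when it meets a tile of source $i$ in the family, and it then lies inside that tile. Thus all three conditions at $v$ can be checked in a bag containing $v\cup\mathrm{ch}(v)$. It suffices to know how the bag is divided among tiles and which sources these tiles come from.

*Dynamic programming.* At each node, record the following for each family and each tile that meets the bag: its intersection with the bag, its source and its automaton state. There are at most $g_1(k)(2m)^{2k+2}$ such records, for a computable function $g_1$.

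Records at a node and at its children are combined when their divisions and sources agree on shared vertices and the local conditions hold. Pieces that share a vertex are joined, and their automaton states are updated. For a subtree that a tile does not meet, we use the state of the empty set. Since tiles are connected, a piece that misses the parent's bag is complete. We test it by propagating its state to the root with no further vertices added. Pieces remaining at the root are tested there. This procedure represents exactly the required pairs of families.

Let $\lambda$ be a linear functional on the span of the factors that have so far been core factors. Charge each core factor to one of its vertices. Then $\lambda(\omega)-\lambda(\omega')$ is a sum of contributions of single vertices, and the dynamic program can maximize it and return a maximizing pair.

Let $\lambda$ run through a basis of the functionals vanishing on $L$. By symmetry between the two tilings, Cluster applies exactly when one of these maxima is positive. The space $L$ has generators with entries in $\{0,\pm1\}$, so all numbers have polynomial bit length.

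The same program with one family and prescribed $(T,S)$ finds the tilings for step 3. There are at most $4mn$ operations, which gives the time bound. The deletions producing each tile are found greedily by (15), and Lemma 15 converts the run into an identifying functional. ∎

## References

J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36:192–236, 1974.

H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25:1305–1317, 1996.

A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28:114–133, 1981.

B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Information and Computation*, 85:12–75, 1990.

R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science*, 343:72–96, 2005.

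Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *UAI*, 2006.

Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. In *UAI*, 2022.

Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

S. Lee and E. Bareinboim. Causal effect identifiability under partial-observability. In *ICML*, 2020.

S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In *UAI*, 2019.

F. Matúš. Ascending and descending conditional independence relations. In *Transactions of the 11th Prague Conference on Information Theory*, 1992.

J. Nykänen, O. Tabell, S. Tikka, and J. Karvanen. Invariance of clustering operations in causal effect identification. arXiv:2610.03101, 2026.

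N. Ohsaka. Gap preserving reductions between reconfiguration problems. In *STACS*, 2023.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82:669–688, 1995.

T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51:334–361, 2023.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

O. Tabell, S. Tikka, and J. Karvanen. Clustering and pruning in causal data fusion. *Journal of Machine Learning Research*, 27, 2026a. arXiv:2505.15215.

O. Tabell, J. Nykänen, S. Tikka, and J. Karvanen. Efficient and practical clustering of variables in causal graphs. arXiv:2611.17971, 2026b.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

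S. Tikka. Validating identifying functionals across causal diagrams. arXiv:2612.07232, 2026.

S. Tikka, A. Hyttinen, and J. Karvanen. Identifying causal effects via context-specific independence relations. In *NeurIPS*, 2019.

S. Tikka, A. Hyttinen, and J. Karvanen. Causal effect identification from multiple incomplete data sources: A general search-based approach. *Journal of Statistical Software*, 99(5), 2021.
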